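# Residual-Corrected KKL Observers Need Only One Extra Latent Coordinate for Local ISS Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual-corrected Kazantzis–Kravaris–Luenberger (KKL) observer is input-to-state stable (ISS) if its dynamics contract, in a constant metric, on a tube around the encoder image. We determine when this condition can be met and how many latent coordinates it requires. For a smooth system with $n$ states on a compact, positively invariant set that is the closure of its interior, it can be met if and only if the system is differentially detectable. Every contraction rate and noise gain certified by a smooth design of any latent dimension is certified, up to an arbitrarily small loss, in dimension $n+1$ by an encoder whose first $n$ components are invertible. The attainable pairs are described by state-dependent linear matrix inequalities. The main tool is a Nash–Kuiper theorem for graphs that also controls the Lie derivative of the metric. For $n\ge2$, coupling-layer encoders with contracting tanh targets attain every attainable rate. Examples show that dimension $n$ can fail, and that such encoders with a linear target can fail in every dimension. The results are local: we give no lower bound on the tube radius or the admissible noise level.

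## I. Introduction

A KKL observer runs a contracting filter of the measurement and decodes the state from it [2], [3]. Berin-Costain, Liu, and Morris [1] recently introduced a learned version in which the training error is added back to the filter. Their encoder is the graph of a network over an invertible map, so the residual of the KKL equation can be evaluated in closed form at a state estimate. They prove ISS under the hypothesis that the corrected field contracts on a tube, and they test this hypothesis by sampling.

This leaves open whether weights satisfying the hypothesis exist. Classical KKL theory does not settle this. Its encoders need not be graphs, and it gives no invertible subset of $n$ latent coordinates. The role of the remaining coordinates is also unclear. The experiments in [1] use the classical dimension $2n+1$, although the first $n$ coordinates already determine the state.

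In this paper, we show that exactly one extra coordinate is needed in general. It allows the encoder image to bend, so that a constant latent metric can induce any state-dependent metric. Our contributions, all for smooth systems on compact sets, are as follows.

1. We prove that every Riemannian metric is approximated, together with its Lie derivative along a given vector field, by the metric of a graph hypersurface. The vector field may have an arbitrary zero set (Theorem 4).
2. We characterize the certifiable rates and noise gains by linear matrix inequalities, and show that latent dimension $n+1$ attains all of them, for any number of outputs (Theorem 6).
3. For $n\ge2$, we show that the network families of [1], with the nonlinear target and sufficient width and depth, attain every attainable rate in dimension $n+1$ (Theorem 10). They also attain the gains that correspond to gradient-type output injection.
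4. We give detectable systems for which dimension $n$ fails, and for which graph encoders with linear targets fail in every dimension (Propositions 11 and 12).

Existence theorems for KKL observers use $(n+1)n_y$ complex coordinates [3] or $(2n+1)n_y$ real coordinates [4] under backward distinguishability. Nonlinear targets are treated in [5] under differential observability. Embeddings into $\mathbb R^{2n+1}$ by contracting recurrent networks are characterized in [6] through pointwise and infinitesimal distinguishability. These results give global latent convergence, which ours do not. We use fewer coordinates, assume no distinguishability, and obtain the optimal certified constants. In [7], a KKL observer is trained toward a locally optimal gain, assuming that a suitable encoder exists.

Differential detectability and the gradient gain come from Sanfelice and Praly [8]. They construct local observers of order $n$ that contract a state-dependent metric, and they propose dynamic extension as a way to simplify the geometry. Convex conditions for contracting observers appear in [9], [10]. The new point here is that the metric can be made constant at the cost of one state.

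Our geometric construction follows Nash [11], Kuiper [12], and Gromov's convex integration [13]. The removal of an oscillating error by a tangential correction is an idea also used in [14]. The Nash–Kuiper theorem itself gives neither a graph nor control of a derivative of the metric, and we need both.

## II. Certified residual-corrected observers

### A. System and notation

Consider
$$\dot x=f(x),\qquad m=h(x)+v,$$
with $x\in\mathbb R^n$ and $m\in\mathbb R^{n_y}$. Throughout, $f$, $h$, and all design maps are $C^\infty$. The set $\mathcal X$ is compact, positively invariant, and the closure of its interior.

We write $D$ for the Jacobian, $|\cdot|$ for the Euclidean or spectral norm, and $\operatorname{sym}M=(M+M^\top)/2$. For a vector field $\xi$ and a symmetric matrix field $H$, the directional derivative is $\partial_\xi H$ and the Lie derivative is $L_\xi H=\partial_\xi H+D\xi^\top H+HD\xi$. A map $T$ induces the metric $g_T=DT^\top DT$, and
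$$L_\xi g_T=2\operatorname{sym}\big(DT^\top D(DT\,\xi)\big).\tag{1}$$

We use Finsler's lemma in the following form. If $H$ and $N$ are continuous on a compact set and $H$ is negative definite on $\ker N$, then $H-\lambda N^\top N\prec0$ for all large $\lambda$.

### B. Designs and certificates

A *design* of dimension $n_z$ consists of an encoder $T:\mathbb R^n\to\mathbb R^{n_z}$, a target $\varphi(z,m)$, and maps $Q_0,Q$ with $Q_0\circ T=Q\circ T=\mathrm{id}$ on $\mathcal X$. Following [1], the residual and the observer are
$$r=DT\,f-\varphi(T,h),\qquad \dot z=F(z,m):=\varphi(z,m)+r(Q_0(z)),\qquad \hat x=Q(z).$$
By construction,
$$F(T(x),h(x))=DT(x)f(x),\qquad x\in\mathcal X.\tag{2}$$

A *graph map* has the form $T=(S,\tau\circ S)$, where $S$ is an orientation-preserving diffeomorphism of $\mathbb R^n$. Split $z=(z_c,z_r)$ accordingly and put $\eta(z)=z_r-\tau(z_c)$. A *graph design* has such an encoder and
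$$Q_0(z)=S^{-1}(z_c),\qquad Q(z)=S^{-1}\big(z_c+M(z)\eta(z)\big).\tag{3}$$
This is the architecture of [1, Sec. IV], with smooth maps in place of networks.

Let $\mathcal M_{\bar v}=\{h(x)+w:x\in\mathcal X,\ |w|\le\bar v\}$. A *certificate* consists of a matrix $P\succ0$ and positive numbers $R,\bar v,\alpha_0,L_m,L_Q$ with $L_m\bar v<\alpha_0R$ such that, for $x\in\mathcal X$, $\|z-T(x)\|_P\le R$, $m\in\mathcal M_{\bar v}$, and $|w|\le\bar v$:

- **(C1)** $\operatorname{sym}\big(P\,\partial_zF(z,m)\big)\preceq-\alpha_0P$;
- **(C2)** $\|F(T(x),h(x)+w)-F(T(x),h(x))\|_P\le L_m|w|$;
- **(C3)** $|DQ(z)P^{-1/2}|\le L_Q$.

These are the hypotheses of [1, Thm. 2] with a linear forcing bound, which is always available for smooth $F$ after reducing $\bar v$. For initial errors in the tube and $\|v\|_\infty\le\bar v$, that theorem gives
$$|\hat x(t)-x(t)|\le L_Qe^{-\alpha_0t}\|z(0)-T(x(0))\|_P+\frac{L_QL_m}{\alpha_0}\|v\|_\infty .$$

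A design *attains* $(\alpha,\gamma)$ if it has a certificate with $\alpha_0>\alpha$ and $L_QL_m<\alpha\gamma$. A certified design thus attains pairs arbitrarily close to its rate and gain.

The proof in [1] uses (C1) only for $m=h(x)+w$, with the same $x$ as in the tube. If (C1) is required only there, we call the certificate *weak* and say that the pair is *weakly attained*.

**Lemma 1 (Pointwise test).** *A design attains $(\alpha,\gamma)$ if, for all $x\in\mathcal X$ and $m\in\mathcal M_1$,*
$$\operatorname{sym}\partial_zF(T(x),m)\prec-\alpha I,\qquad |\partial_mF(T(x),h(x))|<\alpha\gamma,\qquad |DQ(T(x))|<1.\tag{4}$$

*Proof.* Take $P=I$ and $L_Q=1$. By compactness, the inequalities hold with a uniform margin on a neighborhood. Choose $R$ small, and then $\bar v\le1$ small. ∎

### C. The detectability inequalities

The system is *differentially detectable* on $\mathcal X$ if there is a smooth $G(x)\succ0$ such that $L_fG(x)$ is negative definite on $\ker Dh(x)$ for every $x\in\mathcal X$.

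The quantitative version asks for smooth $G(x)=G(x)^\top$ and $Y(x)\in\mathbb R^{n\times n_y}$ such that, on $\mathcal X$,
$$L_fG-YDh-Dh^\top Y^\top\prec-2\alpha G,\tag{5}$$
$$G\succ I,\qquad Y^\top G^{-1}Y\prec\alpha^2\gamma^2I.\tag{6}$$
By a Schur complement, these are linear matrix inequalities in $(G,Y)$.

## III. Metrics induced by graph encoders

In this section, graph maps take values in $\mathbb R^{n+1}$, and $\nu$ is the upward unit normal of the image. We repeatedly use the following fact. A local diffeomorphism of $\mathbb R^n$ that agrees with a diffeomorphism outside a compact set is proper, and hence is a diffeomorphism.

### A. Corrugations that preserve the graph property

A *primitive metric* is $a^2\nabla\psi\nabla\psi^\top$, where $\psi$ has no critical point on an open set $U$ and $a\in C_c^\infty(U)$. It is *transverse* if $\partial_f\psi$ has no zero on $U$, and *invariant* if $\partial_f\psi\equiv0$ on $U$.

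**Lemma 2 (Decomposition).** *Let $b\in C_c^\infty(\mathbb R^n)$ and let $H$ be a smooth symmetric matrix field.*

1. *If $H\succ0$ on $\operatorname{supp}b$, then $b^2H$ is a finite sum of primitive metrics supported in $\operatorname{supp}b$. If also $f\ne0$ there, they can be chosen transverse.*
2. *If $f\ne0$ and $H\succeq0$ has kernel $\mathbb Rf$ near $\operatorname{supp}b$, then $b^2H$ is a finite sum of invariant primitive metrics.*

*Proof.* As $p_k$ ranges over the vectors $e_i$ and $e_i+e_j$, $i<j$, the matrices $p_kp_k^\top$ form a basis of the symmetric matrices and have a positive definite sum. Fix $x_0\in\operatorname{supp}b$. After a linear transformation of the $p_k$, this sum is $H(x_0)$. If $f(x_0)\ne0$, perturb the $p_k$ slightly so that $p_k^\top f(x_0)\ne0$.

Near $x_0$ we then have $H=\sum_kc_kp_kp_k^\top$ with smooth $c_k>0$. Take the phases $\psi=p_k^\top x$ and patch with a partition of unity $\sum_i\chi_i^2=1$. The amplitudes are $b\chi_i\sqrt{c_k}$.

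For part 2, use local coordinates in which $f=e_1$. There $H$ is a positive definite form in the other $n-1$ coordinates, and the same argument applies to them. ∎

**Lemma 3 (Corrugation).** *Given a graph map $T$, a primitive metric, and $\varepsilon>0$, there is a graph map $T'$ such that*
$$g_{T'}=g_T+a^2\nabla\psi\nabla\psi^\top+E,\qquad \operatorname{supp}E\subset\operatorname{supp}a,\qquad |E|<\varepsilon.$$

1. *If the primitive metric is invariant, one can also have $|\partial_fE|<\varepsilon$.*
2. *If it is transverse, one can have $E=E'+H$, where $E'$ and $H$ are smooth, symmetric, and supported in $\operatorname{supp}a$, with $Hf=0$ and $|E'|+|\partial_fE'|+|H|<\varepsilon$.*

*Proof.* On $U$, put
$$p=\nabla\psi,\quad |p|_*=(p^\top g_T^{-1}p)^{1/2},\quad \hat p=p/|p|_*,\quad t=DT\,g_T^{-1}\hat p,\quad b=a|p|_*,\quad \rho=\sqrt{1+b^2}.$$
Thus $t$ is a unit tangent vector and $DT^\top t=\hat p$. For $w\in\operatorname{span}(t,\nu)$, let $\ell(w)=\hat p^\top DS^{-1}w_c$, where $w_c$ collects the first $n$ components of $w$. Then $\ell(t)=1$.

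*Step 1 (a loop in a half-plane).* Choose a smooth orthonormal basis of $\operatorname{span}(t,\nu)$ in which $\ell$ is a positive multiple of the first coordinate. In this basis $t=(t_1,t_2)$ with $t_1>0$. Define
$$\mu=\frac{b}{\sqrt{2t_1^2+b^2}},\qquad s(\vartheta)=\frac{t_1}{\rho-t_2}\,\frac{1-\mu^2}{1-2\mu\cos\vartheta+\mu^2},\qquad w=\rho\,\frac{(2s,\ s^2-1)}{1+s^2}.$$
Then $|w|=\rho$ and $\ell(w)>0$. The Poisson kernel has mean $1$ and mean square $(1+\mu^2)/(1-\mu^2)$. Hence the means over $\vartheta$ are
$$\langle s\rangle=\frac{t_1}{\rho-t_2},\qquad \langle s^2\rangle=\frac{\rho+t_2}{\rho-t_2}.$$
Reparametrize the circle by $d\theta=(1+s^2)\,d\vartheta/(1+\langle s^2\rangle)$. The loop $w(x,\theta)$ is smooth and $2\pi$-periodic, and its mean is
$$\rho\,\frac{(2\langle s\rangle,\ \langle s^2\rangle-1)}{1+\langle s^2\rangle}=t.$$
Where $a=0$ the loop is constant, so it equals $t$.

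*Step 2 (the corrugation).* Set
$$\Gamma(x,\theta)=|p|_*^{-1}\int_0^\theta(w-t)\,d\theta',\qquad T_\delta(x)=T(x)+\delta\,\Gamma(x,\psi(x)/\delta),$$
with $\Gamma=0$ outside $\operatorname{supp}a$. The function $\Gamma$ is periodic in $\theta$, and $DT_\delta=A+\delta\,\partial_x\Gamma$ with $A=DT+(w-t)\hat p^\top$.

The first $n$ rows of $A$ have determinant $\ell(w)\det DS>0$. Hence $T_\delta$ is a graph map for small $\delta$. Since $|w|^2=1+b^2$, we have $A^\top A=g_1:=g_T+a^2pp^\top$. Therefore
$$g_{T_\delta}=g_1+\delta E_1(x,\psi/\delta)+\delta^2E_2(x,\psi/\delta),$$
where $E_1,E_2$ are smooth, periodic in their second argument, and zero for $x\notin\operatorname{supp}a$. This proves the first claim. If $\partial_f\psi=0$, differentiation along $f$ produces no factor $1/\delta$, which proves part 1.

*Step 3 (tangential correction).* In the transverse case, let $\hat f=f/(p^\top f)$ and $\Pi=I-\hat fp^\top$, so that $\Pi f=0$. Then
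$$E_1=\Pi^\top E_1\Pi+p\zeta^\top+\zeta p^\top,\qquad \zeta=E_1\hat f-\tfrac12(\hat f^\top E_1\hat f)\,p.$$
Let $\bar\zeta(x)$ be the mean of $\zeta$ over $\theta$, and define
$$V(x,\theta)=-g_1^{-1}\int_0^\theta(\zeta-\bar\zeta)\,d\theta',\qquad \Xi(x)=x+\delta^2V(x,\psi/\delta).$$
We have $D\Xi=I+\delta\,\partial_\theta V\,p^\top+\delta^2\partial_xV$. Thus $\Xi$ is a diffeomorphism for small $\delta$, and $T'=T_\delta\circ\Xi$ is a graph map.

Moreover, $\psi(\Xi(x))/\delta-\psi(x)/\delta$ is $\delta$ times a smooth function of $(x,\psi/\delta,\delta)$ that is periodic in its second argument. Expanding $g_{T'}=D\Xi^\top(g_{T_\delta}\circ\Xi)D\Xi$ gives
$$g_{T'}=g_1+\delta\,\Pi^\top E_1\Pi+\delta(p\bar\zeta^\top+\bar\zeta p^\top)+\delta^2E_3(x,\psi/\delta,\delta).$$
Here $E_3$ is smooth up to $\delta=0$, periodic, and zero for $x\notin\operatorname{supp}a$. The last two terms are $O(\delta)$ in $C^1$, and they form $E'$. Take $H=\delta\,\Pi^\top E_1\Pi$. ∎

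### B. The approximation theorem

Write $\|H\|_f=\sup_{\mathcal X}(|H|+|\partial_fH|)$. This controls both $H$ and $L_fH$ on $\mathcal X$.

**Theorem 4 (Graph approximation along a flow).** *Let $f$ be any smooth vector field, $\mathcal X$ any compact set, and $G\succ0$ a smooth metric near $\mathcal X$. For every $\varepsilon>0$ there is a graph map $T:\mathbb R^n\to\mathbb R^{n+1}$ with $\|g_T-G\|_f<\varepsilon$.*

*Proof.* Extend $G$ from a neighborhood of $\mathcal X$ to a metric on $\mathbb R^n$. Let $\mathcal B$ be a closed ball containing $\mathcal X$ in its interior. Let $\chi$ be a cutoff supported in the interior of $\mathcal B$ and equal to $1$ near $\mathcal X$.

Fix a smooth $\omega_0:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[4,\infty)$, and put $\omega=\omega_0(|f|^2/\delta^2)$. Since $\partial_f|f|^2=2f^\top Df\,f$, we have on $\mathcal X$
$$|\partial_f\omega|\le C_0:=8\sup|\omega_0'|\,\sup_{\mathcal X}|Df|.\tag{7}$$
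This bound does not depend on $\delta$.

*Step 1 (uniform approximation).* Let $\chi_0$ be a cutoff equal to $1$ on $\mathcal B$. Choose $\varepsilon_1>0$ such that $(2+4C_0)\varepsilon_1<\varepsilon/4$ and $G\succ2\varepsilon_1I$ on $\operatorname{supp}\chi_0$. Start from the graph map $(\sqrt{\varepsilon_1}\,x,0)$. Decompose $\chi_0^2(G-2\varepsilon_1I)$ by Lemma 2, and add its terms one at a time by Lemma 3, with total error below $\varepsilon_1$. We obtain a graph map $T_1$ whose defect $H_0=G-g_{T_1}$ satisfies
$$0\prec H_0\prec2\varepsilon_1I\quad\text{on }\mathcal B.$$

*Step 2 (the region near the equilibria).* Where $\omega\ne1$ we have $|f|\le2\delta$. By (7),
$$\|(1-\omega^2)H_0\|_f\le(2+4C_0)\varepsilon_1+2\delta\sup_{\mathcal X}|DH_0|.$$
Fix $\delta$ so that this is below $\varepsilon/4$. The set $\Sigma=\operatorname{supp}(\chi\omega)$ is compact, and $|f|\ge\delta$ on it.

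Let $G_\perp=|f|^2I-ff^\top$. Choose a cutoff $\chi_1$ that equals $1$ on $\Sigma$ and has compact support in $\{f\ne0\}$. Then choose $\varepsilon_2>0$ with $\|\varepsilon_2\chi_1^2G_\perp\|_f<\varepsilon/4$.

*Step 3 (transverse corrugations).* Decompose $(\chi\omega)^2H_0$ into transverse primitive metrics and apply Lemma 3(2) to each in turn. This gives a graph map $T_2$ with
$$g_{T_2}=g_{T_1}+(\chi\omega)^2H_0+E'+H,$$
where $\|E'\|_f<\varepsilon/4$, $Hf=0$, $\operatorname{supp}H\subset\Sigma$, and $|H|<\varepsilon_2\delta^2$. The derivative of $H$ is not controlled.

*Step 4 (invariant corrugations).* On $\{f\ne0\}$, the field $\varepsilon_2G_\perp-H$ is positive semidefinite with kernel $\mathbb Rf$. By Lemma 2(2),
$$\chi_1^2(\varepsilon_2G_\perp-H)=\varepsilon_2\chi_1^2G_\perp-H$$
is a sum of invariant primitive metrics. Add them by Lemma 3(1), with total error $\|E''\|_f<\varepsilon/4$. The term $H$ cancels. Near $\mathcal X$, the resulting graph map satisfies
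$$g_T-G=-(1-\omega^2)H_0+E'+\varepsilon_2\chi_1^2G_\perp+E''.$$
Each of the four terms has norm below $\varepsilon/4$. ∎

### C. A small potential with positive tangential Hessian

Condition (C1) also concerns measurements far from $h(x)$. The next lemma supplies the contraction needed for them.

**Lemma 5.** *Let $T_0$ be a graph map and $\varepsilon>0$. There are a graph map $T$ and a smooth function $u:\mathbb R^{n+1}\to\mathbb R$ such that the following quantities are smaller than $\varepsilon$ in norm on $\mathcal X$:*
$$T-T_0,\quad DT-DT_0,\quad g_T-g_{T_0},\quad D(g_T-g_{T_0}),\quad u\circ T,\quad (\nabla u)\circ T,\quad DT^\top(\nabla^2u\circ T)DT-I.$$

*Proof.* It suffices to prove the claim with $e_ke_k^\top$ in place of $I$. The three estimates involving $u$ persist under $C^1$-small changes of $T$. We can therefore treat $k=1,\dots,n$ in turn and add the potentials.

Let $\nu$, $\eta$, and $Q_0$ be those of $T_0$. Put $t=DT_0\,g_{T_0}^{-1}e_k$ and $\theta=x_k/a^2$. Near $\mathcal X$, set
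$$T=T_0+a^3\sin\theta\,\nu-\tfrac18a^4\sin2\theta\,t,$$
and cut the perturbation off with a fixed cutoff. The perturbation is $O(a)$ in $C^1$, so $T$ is a graph map for small $a>0$. Near $\mathcal X$,
$$DT=DT_0+\big(a\cos\theta\,\nu-\tfrac14a^2\cos2\theta\,t\big)e_k^\top+a^3R_1,\qquad g_T=g_{T_0}+\tfrac12a^2e_ke_k^\top+a^3R_2,$$
where $R_1,R_2$ are smooth in $(x,\theta,a)$ and periodic in $\theta$. Hence $g_T-g_{T_0}=O(a)$ in $C^1$.

Let $d=\eta/|\nabla\eta|$, let $\xi$ be the $k$th component of $Q_0$, and define
$$u=a^{-2}d^2+\tfrac14a^4\cos(2\xi/a^2).$$
At $z=T(x)$ we have
$$d=O(a^3),\quad DT^\top\nabla d=a\cos\theta\,e_k+O(a^3),\quad \xi=x_k+O(a^3),\quad DT^\top\nabla\xi=e_k+O(a).$$
Thus $u$ and $\nabla u$ are $O(a)$ there, and
$$DT^\top\nabla^2u\,DT=(2\cos^2\theta-\cos2\theta)\,e_ke_k^\top+O(a)=e_ke_k^\top+O(a).\qquad∎$$

## IV. The converse theorem

**Theorem 6 (One extra coordinate suffices).** *Under the standing assumptions of Section II, the following are equivalent for $\alpha,\gamma>0$.*

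- *(a) Some design, of some dimension, weakly attains $(\alpha,\gamma)$.*
- *(b) The inequalities (5)–(6) have a solution.*
- *(c) For every $n_z\ge n+1$, the pair $(\alpha,\gamma)$ is attained by a graph design of dimension $n_z$ whose target satisfies $\operatorname{sym}\partial_z\varphi\preceq-I$ everywhere.*

*Proof.* Clearly (c) implies (a). Step 1 proves that (a) implies (b), and the remaining steps prove that (b) implies (c).

*Step 1 (necessity).* Rescale $P$ so that $L_Q<1$ and $L_m<\alpha\gamma$. Evaluate $J=\partial_zF$ and $B=\partial_mF$ at $(T(x),h(x))$, and set
$$G=DT^\top P\,DT,\qquad Y=DT^\top PB.$$
Since $\mathcal X$ is the closure of its interior, we may differentiate (2) and $Q\circ T=\mathrm{id}$. This gives
$$J\,DT+B\,Dh=D(DTf),\qquad DQ\,DT=I.\tag{8}$$
The second identity and (C3) give $G\succ I$. The first, together with (1) applied to $P^{1/2}T$, gives
$$L_fG-YDh-Dh^\top Y^\top=2DT^\top\operatorname{sym}(PJ)DT\preceq-2\alpha_0G.$$
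Finally, $P^{1/2}DT\,G^{-1}DT^\top P^{1/2}$ is an orthogonal projection. Hence $Y^\top G^{-1}Y\preceq B^\top PB\preceq L_m^2I$, by (C2).

*Step 2 (the encoder).* The inequalities (5)–(6) are strict. By Theorem 4, we may keep $Y$ and assume that $G=g_{T_0}$ for a graph map $T_0$ into $\mathbb R^{n+1}$. Extend $Y$ smoothly to $\mathbb R^n$, and let $K=G^{-1}Y$ have columns $K_j$.

Choose $\varepsilon_0>0$ such that (5) still holds after adding $2\varepsilon_0I$ to its left side. Choose $C$ such that $\sum_jy_jL_{K_j}G\preceq2C|y|I$ on $\mathcal X$ for all $y\in\mathbb R^{n_y}$. The function
$$\beta(y)=\sqrt{\varepsilon_0^2+C^2|y|^2}-\varepsilon_0$$
satisfies $\beta(0)=0$, $\nabla\beta(0)=0$, and $\beta(y)\ge C|y|-\varepsilon_0$.

For fixed $m$, put $y=m-h(x)$ and $\xi_m=f+Ky$. Then, for all $m$ and all $x\in\mathcal X$,
$$L_{\xi_m}G-2\beta(y)I=L_fG-YDh-Dh^\top Y^\top+\sum_jy_jL_{K_j}G-2\beta(y)I\prec-2\alpha G.\tag{9}$$
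Now take $T=(S,\tau\circ S)$ and $u$ from Lemma 5, with a tolerance $\varepsilon$ to be chosen. Write $g=g_T$.

*Step 3 (the output map).* In (3), take $M=\nabla\tau/(1+|\nabla\tau|^2)$, evaluated at $z_c$. The vector $\nabla\eta=(-\nabla\tau,1)$ is normal to the graph. On the graph, $DQ\,DT=I$ and $DQ\,\nabla\eta=0$. Therefore
$$DQ(T(x))=g^{-1}DT^\top,\qquad DQ\,DQ^\top=g^{-1}.$$
For small $\varepsilon$, this proves the third inequality in (4).

*Step 4 (the corrected field).* With $y=m-h(Q(z))$, define
$$F(z,m)=(DTf)(Q_0(z))+DQ(z)^\top Y(Q(z))\,y-\nabla_z\big[\beta(y)u(z)\big]-\lambda\eta\nabla\eta.\tag{10}$$
On the graph, this becomes
$$F(T(x),m)=DT\,\tilde\xi_m-\beta(y)\nabla u(T(x)),\qquad \tilde\xi_m=f+g^{-1}\big(Yy+u(T(x))\,Dh^\top\nabla\beta(y)\big).\tag{11}$$
In particular, (2) holds for every $x\in\mathbb R^n$.

Differentiate (11) in $x$ and use (1). With $J=\partial_zF(T(x),m)$,
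$$2DT^\top(\operatorname{sym}J)DT=L_{\tilde\xi_m}g-2\beta\,DT^\top\nabla^2u\,DT+2\operatorname{sym}\big(DT^\top\nabla u\,\nabla\beta^\top Dh\big).$$
As $\varepsilon\to0$, we have $g\to G$ and $\tilde\xi_m\to\xi_m$, together with their first derivatives, uniformly on $\mathcal X\times\mathcal M_1$. The right side therefore tends uniformly to the left side of (9). Also, at $m=h(x)$,
$$(\partial_mF)^\top\partial_mF\to Y^\top G^{-1}Y$$
uniformly on $\mathcal X$.

Fix $\varepsilon$ so small that the second inequality in (4) holds and $\operatorname{sym}J+\alpha I$ is negative definite on the tangent space $\ker\nabla\eta^\top$. Neither property depends on $\lambda$. On the graph, the last term of (10) contributes $-\lambda\nabla\eta\nabla\eta^\top$ to $J$. Finsler's lemma now gives the first inequality in (4) for all large $\lambda$.

*Step 5 (a contracting target).* Write $F=F_0-\lambda\eta\nabla\eta$. Let $\chi(z,m)$ and $\chi_1(z_c)$ be compactly supported cutoffs, equal to $1$ near $T(\mathcal X)\times\mathcal M_1$ and $S(\mathcal X)$, respectively. Define
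$$\varphi=\chi F_0+\begin{pmatrix}\lambda\chi\eta\nabla\tau-cz_c\\ -\lambda z_r+\lambda\chi_1\tau\end{pmatrix}.$$
Choose $\lambda$ so large that also $\partial\varphi_r/\partial z_r\le-2$ everywhere. Apart from the block $-cI$, the entries of $\partial_z\varphi$ are bounded independently of $c$. Hence $\operatorname{sym}\partial_z\varphi\preceq-I$ for large $c$.

Near $T(\mathcal X)\times\mathcal M_1$ we have $\varphi=F-(cz_c,0)$. The residual is thus $r(x)=(cS(x),0)$ near $\mathcal X$, and $r(Q_0(z))=(cz_c,0)$. So the corrected field of $\varphi$ equals (10) near $T(\mathcal X)\times\mathcal M_1$, and Lemma 1 applies.

For $n_z>n+1$, append zero components to $T$, with target dynamics $\dot z_j=-(\alpha+1)z_j$. ∎

**Corollary 7 (Existence).** *Some design has a certificate if and only if the system is differentially detectable on $\mathcal X$. In that case, a graph design of dimension $n+1$ has one.*

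*Proof.* Restricting (5) to $\ker Dh$ gives necessity. Conversely, by compactness, $L_fG+2\alpha G$ is negative definite on $\ker Dh$ for small $\alpha>0$. Finsler's lemma gives (5) with $Y=\kappa Dh^\top$ for large $\kappa$. Multiply $(G,Y)$ by a large constant, and then take $\gamma$ large, to obtain (6). ∎

**Remark 8 (The residual need not be small).** In Step 5 the residual is $(cS,0)$ with $c$ large. More generally, for a graph design the correction cancels any term of the target that depends on $z_c$ alone. We use this freedom in the next section.

## V. Neural realization

The map $S$ in [1] is a composition of affine coupling layers. The coordinates are split into two nonempty blocks $(x',x'')$. The layers alternate between
$$(x',x'')\mapsto\big(x',\ x''\odot e^{\ell(x')}+t(x')\big)$$
and the same map with the blocks exchanged, where $\ell=\ell_{\max}\tanh\tilde\ell$. We take $\tilde\ell,t,\tau,M$ to be tanh networks. Such networks approximate any smooth map in $C^2$ on compact sets [15]. The fixed affine input normalization in [1] can be absorbed into $S$.

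The nonlinear target family of [1] contains, for a fixed $c>0$, all fields
$$\varphi(z,m)=-cz+b-W^\top\operatorname{diag}(q)\tanh(Wz+Um+d),\qquad q_j>0.\tag{12}$$

The next lemma is the real form of the shear argument of Andersén and Lempert [16], included for completeness. See [17], [18] for other universality results on coupling layers.

**Lemma 9.** *Let $n\ge2$ and $\ell_{\max}>0$. Every orientation-preserving diffeomorphism of $\mathbb R^n$ is a limit, in $C^2$ on compact sets, of compositions of coupling layers.*

*Proof.* The set $\mathcal G$ of smooth maps that are such limits is closed under composition and under these limits. Repeating layers removes the bound $\ell_{\max}$, so $\mathcal G$ contains the layers with arbitrary smooth $\ell$ and $t$.

In particular, $\mathcal G$ contains the positive diagonal matrices and the elementary matrices that link the two blocks. Commutators give the other elementary matrices, so $\mathcal G$ contains every matrix of positive determinant. By conjugation, it contains the flows of the fields
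$$p(a^\top x)\,e\qquad\text{and}\qquad p(a^\top x)(b^\top x)\,e,\qquad a\ne0,\quad a^\top e=0,\quad b^\top e=1,$$
for every polynomial $p$.

These fields span all polynomial vector fields. Indeed, the latter are spanned by the fields $(a^\top x)^ke$. If $k\ge1$ and $a^\top e\ne0$, a linear change of coordinates reduces such a field to a multiple of
$$x_1^ke_1=\big(x_1^ke_1-kx_1^{k-1}x_2e_2\big)+kx_1^{k-1}x_2e_2.$$
The last term is of the second type. The bracket is the planar Hamiltonian field of $x_1^kx_2$. This function is a linear combination of powers of linear forms, whose Hamiltonian fields are of the first type.

Finally, an orientation-preserving diffeomorphism of $\mathbb R^n$ is smoothly isotopic to the identity, so it is the time-one map of a time-dependent field. On a compact neighborhood of the relevant trajectories, approximate this field in $C^3$ by polynomial fields that are piecewise constant in time. Then apply Lie–Trotter splitting. Convergence holds in $C^2$, because the first two derivatives of a flow satisfy the prolonged differential equation, to which the same splitting applies. ∎

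**Theorem 10 (Certified weights exist).** *Let $n\ge2$ and $n_z\ge n+1$, and fix $c,\ell_{\max}>0$. Suppose that (5)–(6) hold with $Y=\kappa Dh^\top$ for a constant $\kappa$. Then $(\alpha,\gamma)$ is attained by a graph design in which $S$ is a composition of coupling layers, $\tau$ and $M$ are tanh networks, and $\varphi$ has the form (12).*

*In particular, if any design weakly attains $(\alpha,\gamma)$, then these networks attain $(\alpha,\gamma')$ for some finite $\gamma'$.*

*Proof.* The last claim follows from the first, by restricting (5) to $\ker Dh$ and arguing as in Corollary 7. For the first claim, we modify the proof of Theorem 6, starting with $n_z=n+1$.

*Step 1 (encoder and output map).* The estimates of Lemma 5 persist under $C^2$-small changes of $T$ on $\mathcal X$. By Lemma 9 and [15], we may thus take $S$ and $\tau$ to be networks before constructing $F$.

Keep the smooth map $Q$ of Step 3 inside (10). For the observer output, replace $M$ by a uniformly close network. On the graph, $DQ$ depends only on the values of $M$, so the third inequality in (4) persists.

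*Step 2 (a gradient target).* For a potential $\Psi(z,m)$, the corrected field of the target $-\nabla_z\Psi$ is
$$F_\Psi(z,m)=(DTf)(Q_0z)-\nabla_z\Psi(z,m)+\nabla_z\Psi\big(T(Q_0z),h(Q_0z)\big).$$
Since $T(Q_0z)$ and $z$ have the same first $n$ components, $F_\Psi$ is unchanged when a function of $z_c$ alone is added to $\Psi$. The same holds for a function of $m$ alone.

For $Y=\kappa Dh^\top$, the field (10) equals $F_\Psi$ with
$$\Psi=\Psi_0+\tfrac\lambda2\eta^2,\qquad \Psi_0=\tfrac\kappa2|y|^2+\beta(y)u(z),$$
because $\nabla_z\Psi$ vanishes at every point $(T(x),h(x))$.

The first two inequalities in (4) are open conditions on $\Psi$ in $C^2(\mathcal K)$, where $\mathcal K$ is a compact box containing $T(\mathcal X)\times\mathcal M_1$ in its interior. Fix a valid $\lambda$ and replace $\Psi_0$ by a sufficiently close polynomial. Both inequalities then persist for every larger $\lambda$.

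*Step 3 (convex ridge functions).* Let $\mathcal C$ be the closure in $C^2(\mathcal K)$ of the convex cone of functions
$$\sum_jq_j\log\cosh(W_jz+U_jm+d_j)-b^\top z+\Psi_c(z_c)+\Psi_m(m),\qquad q_j>0,$$
with arbitrary smooth $\Psi_c,\Psi_m$. If $\Psi-\frac c2|z|^2$ has this form, then $F_\Psi$ is the corrected field of a target (12). It remains to show that $\Psi-\frac c2|z|^2\in\mathcal C$ for large $\lambda$.

On a compact interval, every nonnegative continuous function is a uniform limit of positive combinations of shifted and dilated $\operatorname{sech}^2$ functions. Hence $\mathcal C$ contains $p(\ell(z,m))$ whenever $\ell$ is linear and $p$ is smooth and convex on $\ell(\mathcal K)$. In particular, it contains every positive semidefinite quadratic form.

The polynomial $\Psi_0$ is a finite sum of terms $p_i(\ell_i)$ with $p_i$ polynomial and $\ell_i$ linear. Each term becomes convex on $\mathcal K$ after adding a multiple of $\ell_i^2$. Thus $\Psi_0+\frac\mu2(|z|^2+|m|^2)\in\mathcal C$ for some $\mu$. Subtracting functions of $z_c$ and of $m$ gives
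$$\Psi_0+\tfrac\mu2z_r^2\in\mathcal C.$$

Next, let $\ell=\ell(z_c)$ be linear and let $p$ be convex near $\ell(\mathcal K)$. The functions $\delta^{-1}[p(\ell\pm\delta z_r)-p(\ell)]$ lie in $\mathcal C$ for small $\delta>0$, since $p(\ell)$ depends only on $z_c$. Letting $\delta\downarrow0$ gives $\pm z_rp'(\ell)\in\mathcal C$. By taking differences, sums, and limits, we obtain $\pm z_r\tau(z_c)\in\mathcal C$.

For $\lambda\ge\mu+c$, it follows that
$$\Psi-\tfrac c2|z|^2=\big(\Psi_0+\tfrac\mu2z_r^2\big)+\tfrac{\lambda-\mu-c}2z_r^2-\lambda z_r\tau+\big(\tfrac\lambda2\tau^2-\tfrac c2|z_c|^2\big)\in\mathcal C.$$
A close enough approximation satisfies (4), and Lemma 1 applies.

For $n_z>n+1$, append zero components to $T$. Add $\frac\lambda2z_j^2$ to $\Psi$ for each of them, with $\lambda>\alpha$, before the last approximation. ∎

## VI. Examples

### A. The extra coordinate cannot be removed

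Let $\mathcal X$ be the closed unit ball and $0<\epsilon\le1$. Set
$$f(x)=\epsilon(1-|x|^2)x,\qquad \rho(x)=\exp\big(30(1-|x|^2)/\epsilon\big).$$
Let $h:\mathbb R^n\to\mathbb R^n$ be any smooth map with
$$h(x)=\begin{cases}\rho(0)\,x,&|x|\le1/5,\\ 0,&2/5\le|x|\le3/5,\\ \rho(x)\,x,&|x|\ge4/5.\end{cases}$$
Trajectories moving outward thus cross a shell in which the sensor is blind.

**Proposition 11.** *For this system:*

1. *a graph design of dimension $n+1$ attains $(1,4)$;*
2. *no design of dimension $n$ has a certificate;*
3. *if $n\ge2$ and a design of dimension $n$ weakly attains $(1,\gamma)$, then $\gamma\ge c_ne^{1/(10\epsilon)}$, where $c_n>0$ depends only on $n$.*

*Proof.* 1) Take $G=\frac32\rho^2I$. Since $Df\preceq I$,
$$L_fG\preceq\big(2-120|x|^2(1-|x|^2)\big)G.$$
For $1/5\le|x|\le4/5$, the factor is below $-2$, so $Y=0$ satisfies (5)–(6).

Elsewhere in $\mathcal X$, $Dh$ is either $\rho(0)I$ or $\rho\,(I-60xx^\top/\epsilon)$, and in both cases $|Dh^{-1}|\le1/\rho$. Take $Y=3G\,Dh^{-1}$. The left side of (5) is then at most $-4G$, and $Y^\top G^{-1}Y\preceq\frac{27}2I\prec16I$. The conditions on $Y$ are open and convex, so a partition of unity gives a smooth $Y$. Theorem 6 applies.

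2) If $n_z=n$, then $T$ is injective on $\mathcal X$ with invertible Jacobian. Hence $\Omega=T(\{|x|\le1/2\})$ is a smooth compact domain. Since $0\in h(\mathcal X)$, condition (C1) gives $\operatorname{div}_zF(z,0)<0$ on $\Omega$. On $\partial\Omega$, (2) gives $F(T(x),0)=DTf$, which points strictly outward. This contradicts the divergence theorem.

3) By Step 1 of Theorem 6, we may rescale $P$ so that (5)–(6) hold with $G=g_{\tilde T}$, where $\tilde T=P^{1/2}T$.

Let $e\ne0$ be tangent to the unit sphere at $x$. Then $f=0$, $Df\,e=0$, and $Dh\,e=e$. Hence (5)–(6) give
$$e^\top Ge<e^\top Ye\le\gamma\,(e^\top Ge)^{1/2}|e|.$$
So $\tilde T(\partial\mathcal X)$ has diameter at most $\pi\gamma$. Since $\tilde T$ is an open map on the interior of $\mathcal X$, the set $\tilde T(\mathcal X)$ lies in a ball of radius $\pi\gamma$. By injectivity,
$$\operatorname{vol}_G(\mathcal X)\le(\pi\gamma)^n\operatorname{vol}(\mathcal X).$$

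Since $\frac d{dt}|x|\le\epsilon$, trajectories from $\mathcal A=\{2/5\le|x|\le1/2\}$ stay in the blind shell until time $1/(10\epsilon)$. They then fill a set $\mathcal A'$ of positive volume that does not depend on $\epsilon$. In the shell, (5) reads $L_fG\prec-2G$. Together with $G\succ I$, this gives
$$\operatorname{vol}_G(\mathcal A)\ge e^{n/(10\epsilon)}\operatorname{vol}_G(\mathcal A')\ge e^{n/(10\epsilon)}\operatorname{vol}(\mathcal A').$$
Comparing the two volume bounds proves the claim. ∎

Thus, even for weak certificates, the first extra coordinate can improve the gain at a given rate by an arbitrarily large factor. By Theorem 6, further coordinates cannot improve its infimum.

### B. Linear targets are not sufficient

On $\mathcal X=[0,2\pi]^n$, consider
$$\dot x_j=\sin x_j,\qquad h_j(x)=x_j+4\sin(x_j/2),\qquad j=1,\dots,n.$$

**Proposition 12.** *This system is differentially detectable. However, no graph design with a target $\varphi=Az+Bm$ has a weak certificate, in any dimension.*

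*Proof.* The kernel of $Dh$ is spanned by those $e_j$ for which $x_j=4\pi/3$. There $\cos x_j=-1/2$, so $G=I$ proves detectability.

Suppose that such a design exists, and write $z_c=Cz$. The correction depends only on $z_c$, so $J=\partial_zF(T(x),h(x))$ has the form $A+N(x)C$.

The equilibria $x=0$ and $x=2\pi e_1$ both have $Df=I$. At each of them, (8) gives $(I-J)DT=B\,Dh$, and therefore $DS=C(I-J)^{-1}B\,Dh$. A block row operation and a Schur complement yield
$$\det\begin{pmatrix}I-A&B\\-C&0\end{pmatrix}=\det\begin{pmatrix}I-J&B\\-C&0\end{pmatrix}=\det(I-J)\,\frac{\det DS}{\det Dh}.$$
The left side is the same at both equilibria. Moreover, $\det DS>0$, and $\det(I-J)>0$ because $J$ is Hurwitz. Hence $\det Dh$ has the same sign at both points. Its values are $3^n$ and $-3^{n-1}$, a contradiction. ∎

## VII. Conclusion

For smooth systems, the tube-contraction hypotheses for residual-corrected KKL observers can be met exactly under differential detectability. A graph encoder with one extra coordinate attains every rate and gain that any latent dimension attains, and this coordinate cannot be removed in general. For $n\ge2$, the existing network families attain every such rate when the nonlinear target is used.

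The construction uses rapid corrugations and does not control the tube radius, the admissible noise level, or the network size. Additional latent coordinates may still help with these quantities. It also remains open whether the neural targets attain the optimal gain when $Y$ is not a multiple of $Dh^\top$.
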